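\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bS}{{\bm{S}}}
\newcommand{\bQ}{{\bm{Q}}}
\newcommand{\be}{{\bm{e}}}
\newcommand{\bw}{{\bm{w}}}
\newcommand{\bz}{{\bm{z}}}
\newcommand{\F}{{\mathbf{F}_q}}

\allowdisplaybreaks

\begin{document}

\title{Private Federated Submodel Learning with\\ Sparsification and Many Simultaneous Users}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study private read update write (PRUW) for federated submodel learning with sparsification. There are $M\geq2$ submodels in $N\geq3$ non-colluding databases. In each synchronous round, each of $K$ users reads a fraction $r'$ and writes a fraction $r$ of one submodel. Apart from the overhead of indices and queries, the best published reading and writing costs are about $2r'$ and $2r$. Over a large enough field, we achieve $\frac{r'}{1-2/N}$ and $\frac{r}{1-2/N}$, each with an added term $NMr'/K$ that vanishes for many users. The databases keep one copy of the model for writing and one for reading, and the users share the work of refreshing the second from the first. We also prove a converse. It covers all zero-error protocols, including nonlinear and interactive ones, that have a fixed message schedule, keep no user state except a common key, and reveal at most the permuted positions of the updates. For $N\geq4$ and negligible overhead, the optimal total cost in this class is $r+r'+\Theta\big(r'/N+r'\sqrt{\min\{M/K,\,r/r'\}}\big)$ for every $K$, with absolute constants.
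\end{abstract}

\section{Introduction}

In federated learning (FL) \cite{FL}, many users train a common model while their data stays on their own devices. Federated submodel learning (FSL) \cite{billion} lowers the resulting traffic by letting each user work on one part of the model. Both the choice of this part and the update to it depend on private data. Private read update write (PRUW) hides them by spreading the model over $N$ non-colluding databases \cite{JJ,ICC}. The schemes of \cite{JJ,ICC} rest on cross subspace alignment \cite{CSA}, in which the two phases compete for the $N$ available dimensions: more noise in the storage makes writing cheaper and reading more expensive. At best, the normalized costs in \cite{JJ} satisfy $\frac{1}{C_R}+\frac{1}{C_W}=1-\frac2N$. Their sum is therefore more than twice the cost without privacy.

With sparsification, a user writes only a fraction $r$ of the $P$ subpackets of its submodel, and reads only the fraction $r'$ touched in the previous round. Vithana and Ulukus \cite{VU} introduced this problem and hid the positions of the updates with a secret permutation. Over $\F$, they obtained
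\begin{align}\label{old}
C_R=\frac{4r'+\frac4N(1+r')\log_qP}{1-\frac2N},\quad
C_W=\frac{4r(1+\log_qP)}{1-\frac2N}.
\end{align}
They later lowered the leading constant from $4$ to $2$ by storing permutation-reversing matrices whose size is quadratic in that of a submodel \cite{VUjournal}. To our knowledge, this is the best published constant. The schemes of \cite{VUstorage} for FL trade storage against leakage and have constants of at least $2$. Sparse secure aggregation, which has no private reading phase, is studied in \cite{TZT}.

Less is known about lower bounds. The optimality of the scheme in \cite{JJ} is left open there, and the converse in \cite{HJ} concerns reads and updates without index privacy. The storage-download tradeoffs in \cite{CHY,GZT} concern private retrieval from static data.

The schemes of \cite{VU,VUjournal} serve each user separately, although many users take part in a round. We use this simultaneity to remove the competition between the two phases. Updates accumulate in a copy of the model with the largest possible amount of noise, and queries are answered from a copy with the smallest possible amount. Transferring the changes between the copies is expensive, but it is needed only once per round, so all users can share its cost. The transfer is a degree reduction in the sense of \cite{BGW}, carried out by the users. Wang and Ulukus \cite{WU} already used clients as relays between databases, in a scheme that reveals the union of the requested submodels and sends this whole union to each client.

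Our contributions, in the setting of Section~\ref{setting}, are: 1) a scheme whose leading constant tends to $1$ in both phases as the number of users grows, 2) a converse which shows that this constant is optimal and, when the overhead is negligible, determines the remaining excess cost up to an absolute factor for every number of users, and 3) a variant for long subpackets that has the same order of excess cost and hides the positions completely.

\section{Problem Setting}\label{setting}

There are $N$ non-colluding databases and $M\geq2$ submodels. Each submodel has $P$ subpackets of $\ell$ symbols from $\F$, and $L=P\ell$. We write $[n]=\{1,\dotsc,n\}$, and $W_i^{[t]}(V)$ for the subpackets of submodel $i$ with indices in $V$ after round $t$.

In every round $t\geq1$, $K$ users take part. User $u$ has a submodel index $\theta_u$. After reading, it chooses a \emph{support} $B_u\subseteq[P]$ of size $rP$ and an update $\Delta_u\in\mathbf{F}_q^{rL}$ for these subpackets. All values of $\Delta_u$ are allowed. As in \cite{VU}, the union $V^{[t]}$ of the supports in round $t$ has size $r'P$, so that $0<r\leq r'\leq\min\{1,Kr\}$. We set $V^{[0]}=\emptyset$. The \emph{input} consists of the initial model and all indices, supports and updates.

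A \emph{protocol} starts with a coordinator, which gives an initial storage $S_n$ to database $n$ and a common key to all users. The key takes finitely many values and is independent of the input. Any randomness of database $n$ is counted as part of $S_n$. The protocol then runs for an unlimited number of rounds. Within a round, users and databases may interact arbitrarily, but the order, endpoints and lengths of the messages are fixed in advance. There are no links between two databases or between two users. Users have private randomness and carry nothing except the key from one round to the next. All parties follow the protocol. The \emph{view} of database $n$ consists of $S_n$ and all messages that it has received. A protocol must meet the following constraints.

\emph{Privacy of the indices and updates:} Suppose that the supports of one input, over all users and rounds, are mapped to those of another input by a single permutation of $[P]$. Then the view of each database has the same distribution under both inputs.

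\emph{Security of submodels:} The storage of each database after round $t$ is independent of $W_{1:M}^{[t]}$.

\emph{Correctness in the reading phase:} In round $t$, user $u$ always recovers $V^{[t-1]}$ and $W_{\theta_u}^{[t-1]}(V^{[t-1]})$ from the key, $\theta_u$, its randomness and its downloads.

\emph{Correctness in the writing phase:} The model $W^{[t]}$ is obtained from $W^{[t-1]}$ by adding each $\Delta_u$ to subpackets $B_u$ of submodel $\theta_u$. It is always determined by the key and the $N$ views after round $t$.

\emph{Reading and writing costs:} $C_R$ and $C_W$ are the numbers of symbols downloaded and uploaded in a round, divided by $KL$, in the worst round. Every message of the round is counted. The total cost is $C_T=C_R+C_W$, and $C_T^*$ is its infimum over all protocols.

The privacy constraint states what the scheme of \cite{VU} guarantees: a database sees how the supports overlap, and nothing else. Suppose that the indices and values are independent of the supports, and that the joint distribution of the supports is invariant under permutations of $[P]$. Then the view is independent of the indices and values, and each support is uniform given the view. This implies the per-round privacy conditions written in \cite{VU}. Our converse uses the joint form stated above. As in \cite{VU}, no privacy is required against other users.

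\section{Main Result}

The overhead of indices, queries and rounding is collected in
\begin{align}
\eta_R&=\frac{1}{L}\Big(\log_q\tbinom{P}{r'P}+N+1\Big),\\
\eta_W&=\frac{N}{L}\Big(\log_q\tbinom{P}{rP}+NM\Big).
\end{align}
For fixed $M$ and $N$, both tend to zero when $L\to\infty$ and $\ell\log q\to\infty$.

\begin{theorem}\label{ach}
Let $3\leq N_0\leq N$, and suppose that
\begin{align}\label{field}
q\geq L+N_0,\quad\text{or}\quad \big(\ell\geq N_0-2\ \text{ and }\ q\geq\ell+N_0\big).
\end{align}
Then there is a protocol on $N_0$ of the databases with
\begin{align}
C_R&\leq\frac{r'}{1-\frac{2}{N_0}}+\frac{N_0Mr'}{K}+\eta_R,\label{re}\\
C_W&\leq\frac{r}{1-\frac{2}{N_0}}+\frac{N_0Mr'}{K}+\eta_W.\label{wr}
\end{align}
Between rounds, each of these databases stores $2ML$ symbols and one subset of $[P]$.
\end{theorem}

To describe the optimal cost, define
\begin{align}
s=\sqrt{\min\Big\{\frac MK,\frac{r}{r'}\Big\}},\qquad
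\Gamma=r'\Big(\frac1N+s\Big).
\end{align}

\begin{theorem}\label{opt}
For $N\geq2$, every protocol in the sense of Section~\ref{setting} satisfies
\begin{align}\label{lower}
C_T\geq\frac{r+r'}{1-\frac1N}\qquad\text{and}\qquad C_T\geq r+r'+\frac38\,r's.
\end{align}
If $N\geq4$ and \eqref{field} holds with $N_0=N$, then
\begin{align}\label{tight}
\frac14\,\Gamma\ \leq\ C_T^*-(r+r')\ \leq\ 12\,\Gamma+\eta_R+\eta_W.
\end{align}
\end{theorem}

\begin{theorem}\label{strong}
Fix $N\geq4$, $q\geq2N$, $M$, $K$, $P$, $r$ and $r'$, and let $\ell\to\infty$. There is a protocol without a key in which the view of each database is independent of the entire input, including the supports, and
$C_T\leq r+r'+20\,\Gamma+O(1/\ell)$.
\end{theorem}

\begin{remark}
For $N_0=N$ and $K\gg NMr'/r$, the data terms in \eqref{re} and \eqref{wr} approach one quarter of those in \eqref{old}, and about one half of those in \cite{VUjournal}. By \eqref{lower}, their limiting sum is within a factor $\frac{N-1}{N-2}$ of the optimum. For instance, let $N=M=10$, $K=10^4$, $r=0.01$ and $r'=0.1$, and ignore the overhead in all schemes. The total cost is $0.55$ in \eqref{old}, at least $0.22$ with leading constant $2$, and $0.1395$ in Theorem~\ref{ach}. No protocol goes below $0.122$. The gain persists without sparsification: for $r=r'=1$, the total cost approaches $\frac{2}{1-2/N}$, against at least $\frac{4}{1-2/N}$ in \cite{JJ}.
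\end{remark}

\begin{remark}
The gain is not paid for with longer subpackets or indices. The first case of \eqref{field} allows every $\ell$, including the value $\frac{N-2}{4}$ of \cite{VU} and the value $1$. A position costs at most $\log_q\min\{P,e/r\}$ symbols per database in place of $\log_qP$. We treat the delivery of the permutation as setup. Counting it would add at most $\frac{\log_qP}{\ell}$ to $C_R$, a term that \eqref{old} also contains.
\end{remark}

\begin{remark}
With negligible overhead, \eqref{tight} shows two regimes. Up to $K=Mr'/r$, the excess cost has order $r'/N+\sqrt{rr'}$, and more users do not improve this order. Beyond that point it has order $r'/N+r'\sqrt{M/K}$. Theorem~\ref{strong} shows that, for long subpackets, the same orders hold when the overlaps must also be hidden.
\end{remark}

\section{Proposed Scheme}

The scheme uses databases $1,\dotsc,N_0$. Its two basic operations, Lemmas~\ref{read} and~\ref{write}, are those of \cite{CSA,JJ,ICC}, which we restate and prove in polynomial form. The new component is the use of two copies with a shared refresh.

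\subsection{Storage and Initialization}

The key is a uniformly random permutation $\pi$ of $[P]$, as in \cite{VU}. We keep the model in permuted order, as is usual in oblivious RAM \cite{GO}, so the databases never have to reverse $\pi$. Subpacket $p$ of every submodel is placed in slot $\pi(p)$. The model then becomes an $M\times L$ table with entries $W_{i,x}$ and columns $\bw_x\in\mathbf{F}_q^M$, where each slot consists of $\ell$ consecutive columns.

Fix distinct $\alpha_1,\dotsc,\alpha_{N_0}\in\F$. Column $x$ gets a public \emph{point} $f_x\in\F$ that differs from every $\alpha_n$. In the first case of \eqref{field}, all $L$ points are distinct. In the second, the same $\ell$ distinct points are used in the same order in every slot. A \emph{group} is a set of columns with distinct points. In both cases, when the columns of any set of slots are listed in order, any $N_0-2$ or fewer consecutive columns of the list form a group.

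A \emph{copy of degree $\delta$} consists of vector polynomials $\bS_x(\alpha)$, $x\in[L]$, with
\begin{align}\label{copy}
\deg\bS_x\leq\delta,\qquad \bS_x(f_x)=\bw_x.
\end{align}
Database $n$ holds the shares $\bS_x(\alpha_n)$. The scheme keeps a \emph{writing copy} of degree $N_0-1$ and a \emph{reading copy} of degree $1$. The coordinator initializes each of them as $\bw_x+(\alpha-f_x)\bm{Z}_x$, with independent uniform noise for each column and each copy.

\subsection{Reading Phase at Time $t$}

Every database knows $\tilde V=\pi(V^{[t-1]})$ from the previous writing phase. For $t\geq2$, the table has $Mr'L$ entries in the slots $\tilde V$. These entries are listed in order and assigned to the $K$ users cyclically. For $t=1$, only the query below is sent.

\begin{enumerate}
\item Database $1$ sends $\tilde V$ to every user, which obtains $V^{[t-1]}$ from the key. Every database also sends to each user its writing-copy shares of the entries assigned to that user.

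\item For each assigned entry $(i,x)$, the user interpolates the $N_0$ shares to find $W_{i,x}$. It draws a fresh uniform $Z\in\F$ and sends
\begin{align}\label{refresh}
W_{i,x}+(\alpha_n-f_x)Z
\end{align}
to database $n$, which uses this symbol as its new reading-copy share. We call this the \emph{refresh}.

In the same message, the user sends its query. It draws $\bz_1,\dotsc,\bz_{N_0}\in\mathbf{F}_q^M$ uniformly subject to $\sum_j\bz_j=\be_\theta$, the unit vector of its submodel. Database $n$ receives all of them except $\bz_n$. Following the share conversion of \cite{CDI}, define
\begin{align}\label{query}
\bQ_x(\alpha)=\sum_{j=1}^{N_0}\frac{\alpha_j-\alpha}{\alpha_j-f_x}\,\bz_j .
\end{align}
Then $\deg\bQ_x\leq1$ and $\bQ_x(f_x)=\be_\theta$. Database $n$ can compute $\bQ_x(\alpha_n)$ for every $x$, because the coefficient of $\bz_n$ vanishes at $\alpha_n$.

\item The databases wait until all users have completed step~2. They cut the columns in $\tilde V$ into groups of size $N_0-2$, of which the last may be smaller. For each user and each group $G$, database $n$ uses the reading copy to send
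\begin{align}\label{answer}
A_n=\sum_{x\in G}\frac{\bS_x(\alpha_n)^T\bQ_x(\alpha_n)}{\alpha_n-f_x}.
\end{align}
\end{enumerate}

\begin{lemma}\label{read}
If \eqref{answer} is computed from a copy of degree $\delta$ and $|G|\leq N_0-\delta-1$, then $A_1,\dotsc,A_{N_0}$ determine $W_{\theta,x}$ for all $x\in G$.
\end{lemma}

\begin{IEEEproof}
The polynomial
\begin{align}
F(\alpha)=\sum_{x\in G}\bS_x(\alpha)^T\bQ_x(\alpha)\prod_{y\in G\setminus\{x\}}(\alpha-f_y)
\end{align}
has degree at most $\delta+|G|\leq N_0-1$. It is therefore determined by the values $F(\alpha_n)=A_n\prod_{y\in G}(\alpha_n-f_y)$. For $x\in G$, we have $F(f_x)=W_{\theta,x}\prod_{y\in G\setminus\{x\}}(f_x-f_y)$, and this product is non-zero.
\end{IEEEproof}

\subsection{Writing Phase at Time $t$}

\begin{enumerate}
\item A user with support $B$ sends the set $\pi(B)$ to each database. The columns in these slots are cut into groups of size $N_0-2$ as before.

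\item Let $\Delta_x$ be the user's update in column $x$. For each group $G$, let $U_0$ be the polynomial of degree less than $|G|$ with $U_0(f_x)=\Delta_x$ for $x\in G$. The user draws a fresh uniform $Z\in\F$, forms
\begin{align}\label{update}
U(\alpha)=U_0(\alpha)+Z\prod_{x\in G}(\alpha-f_x),
\end{align}
and sends $U(\alpha_n)$ to database $n$.

\item For each $x\in G$, database $n$ adds $U(\alpha_n)\bQ_x(\alpha_n)$ to its share of column $x$ in the writing copy.
\end{enumerate}

\begin{lemma}\label{write}
If steps 2 and 3 are applied to a copy of degree $\delta$ and $|G|\leq\delta-1$, the result is a copy of degree $\delta$ of the table with columns $\bw_x+\Delta_x\be_\theta$ for $x\in G$. The other columns are unchanged.
\end{lemma}

\begin{IEEEproof}
The added polynomial $U\bQ_x$ has degree at most $|G|+1\leq\delta$, and its value at $f_x$ is $\Delta_x\be_\theta$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{ach}}\label{proofach}

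\emph{Correctness:} Suppose that at the start of round $t$ the writing copy represents $W^{[t-1]}$, and the reading copy does so outside $\tilde V$. This holds for $t=1$. After the refresh, the reading copy represents $W^{[t-1]}$ everywhere, so reading is correct by Lemma~\ref{read} with $\delta=1$. Lemma~\ref{write} with $\delta=N_0-1$, applied to all groups of all users, shows that the writing copy ends the round representing $W^{[t]}$. Only the slots $\pi(V^{[t]})$ have changed, which completes the induction.

\emph{Privacy and security:} Fix the input and $\pi$. Apart from the sets $\pi(B)$, the view of database $n$ consists of its initial shares, the symbols \eqref{refresh}, the vectors $(\bz_j)_{j\neq n}$ and the symbols $U(\alpha_n)$. Each of these is uniform given the earlier ones. For the queries, this holds because any $N_0-1$ of the $\bz_j$ are independent and uniform. For the other items, it holds because each contains fresh noise with a non-zero coefficient. Thus, the view consists of the permuted supports and independent uniform symbols. Since $\pi$ is uniform, the distribution of the permuted supports does not change when one permutation is applied to all supports. This proves privacy.

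After a round, the database keeps its shares and $\pi(V^{[t]})$. Its reading-copy shares are among the uniform symbols above. Its writing-copy shares are their uniform initial values plus a function of the rest of the view. The set $\pi(V^{[t]})$ is uniform among sets of size $r'P$. Hence the storage has the same distribution for every input, which proves security.

\emph{Costs:} The refresh takes $N_0Mr'L$ symbols in each direction for all $K$ users together. In addition, each user downloads at most
\begin{align}
N_0\Big\lceil\frac{r'L}{N_0-2}\Big\rceil+\Big\lceil\log_q\tbinom{P}{r'P}\Big\rceil
\end{align}
symbols and uploads
\begin{align}
N_0\Big(\Big\lceil\frac{rL}{N_0-2}\Big\rceil+\Big\lceil\log_q\tbinom{P}{rP}\Big\rceil+(N_0-1)M\Big)
\end{align}
symbols. Since $M\geq2$ and $N_0\leq N$, normalizing gives \eqref{re} and \eqref{wr}.

\begin{remark}
A round has the same four transmissions as in \cite{VU}: announcement, query, answer and update. The refresh travels with the first two. The added requirement is synchrony, since no answer is sent before all users have returned their part of the refresh.
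\end{remark}

\subsection{Upper Bound in Theorem~\ref{opt}}\label{upper}

We bound the excess of $C_T$ over $r+r'+\eta_R+\eta_W$, using $s\leq1$ and $N\geq4$.

\emph{Case $s^2=M/K$:} Apply Theorem~\ref{ach} with $N_0=2+\min\{N-2,\lceil1/s\rceil\}$. Then $N_0\leq3+1/s$, and the excess is at most
\begin{align}
\frac{2(r+r')}{N_0-2}+2N_0s^2r'\leq r'\Big(\frac8N+4s+8s\Big)\leq12\,\Gamma.
\end{align}

\emph{Case $s^2=r/r'$:} Use all $N$ databases, a single copy of degree $w+1$, and no refresh. This is the scheme of \cite{JJ} on the permuted table. Lemmas~\ref{read} and~\ref{write} allow reading groups of size $d=N-2-w$ and writing groups of size $w$. Privacy and security follow as above, and
\begin{align}
C_R\leq\frac{Nr'}{d}+\eta_R,\qquad C_W\leq\frac{Nr}{w}+\eta_W.
\end{align}
Take $w=\max\{1,\lfloor(N-2)s/2\rfloor\}$. Then $d\geq\frac{N-2}{2}$ and $\frac{(N-2)s}{4}\leq w\leq1+\frac{(N-2)s}{2}$. The excess is at most
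\begin{align}
r'\frac{w+2}{d}+r\frac{d+2}{w}
&\leq r'\Big(\frac{6}{N-2}+s+\frac{4Ns}{N-2}\Big)\nonumber\\
&\leq r'\Big(\frac{12}{N}+9s\Big)\leq12\,\Gamma.
\end{align}

\subsection{Proof of Theorem~\ref{strong}}

Drop $\pi$, and arrange the model as a table with $\ell$ columns and $MP$ rows, one for each subpacket of each submodel. Assign $N$ distinct points to the columns cyclically, which is possible because $q\geq2N$. A user sends an independent query, now with vectors of length $MP$, for each row that it reads or writes. It also splits a description of its support into two additive shares and sends them to databases $1$ and $2$. These databases forward the shares to the users of the next round, who compute the union $V$ of the supports.

If $s^2=r/r'$, use a single copy as in Section~\ref{upper}. The data terms are unchanged, and their excess is at most $12\,\Gamma$.

If $s^2=M/K$, let $N_0=3+\min\{N-3,\lceil1/s\rceil\}$ and keep a writing copy of degree $N_0-2$. By Lemmas~\ref{read} and~\ref{write}, it can be written in groups of size $N_0-3$ and read privately in groups of size $1$. For the refresh, every user sends a query for each of the $Mr'P$ rows that belong to $V$, and reads its assigned entries at $N_0$ symbols each. It uploads them as in \eqref{refresh} to a temporary $M\times r'L$ table. The columns of this table are ordered by rank within $V$ and have cyclically assigned points. With a further independent query, every user then reads row $\theta$ of the temporary table in groups of size $N_0-2$. Since $N_0\leq4+1/s$, the excess of the data terms is
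\begin{align}
\frac{2r'}{N_0-2}+\frac{3r}{N_0-3}+2N_0s^2r'\leq r'\Big(\frac{20}{N}+15s\Big).
\end{align}

In both cases, the queries, the shares of the supports and the rounding take a number of symbols that is bounded independently of $\ell$. They contribute $O(1/\ell)$. No index set is sent in the clear, so the argument of Section~\ref{proofach} shows that the whole view is uniform for every input.

\subsection{Example}

Let $N_0=3$, $\ell=1$, $q=5$, $\alpha_n=n$ and $f_x=0$ for all $x$. A query has the form $\be_\theta+\alpha\bm{Z}$ and an update has the form $\Delta+\alpha Z$. After any number of writes, an entry of the writing copy is a polynomial $S(\alpha)$ of degree at most $2$. Multiplying it by a query would give a cubic, which three answers do not determine.

The user in charge of this entry computes $W=3S(1)-3S(2)+S(3)$ and returns $W+nZ'$ to database $n$. The product of this line with a query has degree at most $2$. Hence each of the $K$ users can decode its own entry of the column from \eqref{answer}, as $3A_1-6A_2+3A_3$. Apart from the overhead, the costs are $3r'+3Mr'/K$ and $3r+3Mr'/K$. The scheme of \cite{VU} needs at least six databases, and with six its data terms are $6r'$ and $6r$.

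\section{Converse}

Entropies in this section are in $q$-ary units and are divided by $L$. We fix a set $V$ of size $r'P$ and supports with union $V$, and use them in every round. By the privacy constraint, the distribution of a database's view then does not depend on the rest of the input. The initial model and all updates are taken to be independent and uniform. We write $\omega$ for all randomness of the protocol, including the key, and $\rho=(\omega,W^{[0]})$. Each $S_n$ is a function of $\rho$.

The first lemma is the rectangle property of communication protocols \cite{KN}.

\begin{lemma}\label{rect}
Given the key and all indices and supports, the messages that a user sends and receives determine its update and the values that it reads.
\end{lemma}

\begin{IEEEproof}
Consider two runs in which the user exchanges the same messages. In the first run, replace the randomness and the update of this user by those from the second. By induction along the schedule, no message changes. The views at the end of the round are therefore unchanged, and so is the updated model. Hence the two updates are equal. In the modified run, the user decodes the same values as in the second run, while the correct values are those of the first. Hence these are equal as well.
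\end{IEEEproof}

\subsection{Dependence on the Number of Databases}

We adapt the usual bound on the size of ramp secret shares \cite{BM}. Let all users choose submodel $1$ for $2T$ rounds. In each even round, select a user that exchanges at most $C_TL$ symbols. Let $\Xi$ consist of the values read and the updates written by these $T$ users. The updates of each odd round cover $V$, so the values read in the next round are uniform and independent of the earlier parts of $\Xi$. Thus $H(\Xi)=T(r+r')$.

Let $c_nL$ be the number of symbols that the selected users exchange with database $n$, so that $\sum_nc_n\leq TC_T$. The view of database $n$ is independent of $\Xi$ and determines these $c_nL$ symbols. By Lemma~\ref{rect},
\begin{align}
T(r+r')=H(\Xi\,|\,\text{view of }n)\leq H(\text{key})+\sum_{j\neq n}c_j.
\end{align}
Averaging over $n$, dividing by $T$ and letting $T\to\infty$ gives $r+r'\leq(1-\frac1N)C_T$. This is the first bound in \eqref{lower}.

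\subsection{Dependence on the Number of Users}

The idea is as follows. If the download is close to $r'$, users who read an untouched submodel learn little about recent updates. A database cannot tell them from users who read updated submodels, so its own answers must still have high entropy. The answers of different databases must therefore be highly redundant, and this redundancy has to be paid for in the upload.

Let $g=\lceil r'/r\rceil$ be the number of supports needed to cover $V$. Note that $g\leq K$ and $g\leq2r'/r$.

\begin{lemma}\label{trade}
Every protocol has $C_R\geq r'$ and $C_W\geq r$. Moreover, for all positive integers $k\leq\min\{M-1,\lfloor K/g\rfloor\}$ and $m\leq K-k+1$,
\begin{align}\label{main}
\frac{2K}{m}(C_W-r)+\Big(1+\frac{m-1}{2k}\Big)(C_R-r')\geq r'.
\end{align}
\end{lemma}

\begin{IEEEproof}
Choose the supports so that there are $k$ disjoint teams of $g$ users, each of which covers $V$. In round $1$, team $i$ writes to submodel $i$, and all other users write to submodel $1$. The variables $\Xi_i=W_i^{[1]}(V)$, $i\in[k]$, are then independent and uniform given $\rho$. Submodel $M$ is untouched. In round $2$, the users choose their submodels according to a map $\sigma:[K]\to[M]$, which we will vary. We write $H_\sigma$ for entropy under this choice.

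Let $X_n$ be all uploads to database $n$ in the two rounds, and let $X=(X_n)_{n\in[N]}$. For a set $J$ of users, let $Y_{J,n}$ be everything that database $n$ sends to them in round $2$, and let $Y_J=(Y_{J,n})_{n\in[N]}$. However the messages are interleaved, $Y_{J,n}$ is a function of the view $(S_n,X_n)$. By privacy,
\begin{align}
\tau(J)=\sum_{n=1}^NH(Y_{J,n}|S_n)
\end{align}
does not depend on $\sigma$. Let $\tau_j$ be its average over all sets of size $j$, so that $\tau_0=0$.

\emph{Step 1: Readers of the untouched submodel.} Let $D_uL$ be the download of user $u$ in round $2$. The average of the $D_u$ is at most $C_R$. If $\sigma(u)=M$, then $W_M^{[0]}(V)$ is a function of $(Y_u,\omega)$. It has entropy $r'$ and is independent of $\omega$. Hence
\begin{align}
H_\sigma(Y_u|\rho)&\leq H_\sigma\big(Y_u|W_M^{[0]}(V),\omega\big)\nonumber\\
&=H_\sigma(Y_u|\omega)-r'\leq D_u-r'.\label{idle}
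\end{align}
In particular, $C_R\geq r'$.

\emph{Step 2: An upper bound on $\tau_m$.} The pair $(X,\rho)$ determines all messages of the two rounds. By Lemma~\ref{rect}, it determines all $2K$ updates. Therefore, for every $\sigma$ and $J$,
\begin{align}
2Kr&\leq H_\sigma(X|\rho)\nonumber\\
&\leq H_\sigma(Y_J|\rho)+\sum_nH(X_n|Y_{J,n},S_n)\nonumber\\
&=H_\sigma(Y_J|\rho)+\sum_nH(X_n|S_n)-\tau(J)\nonumber\\
&\leq H_\sigma(Y_J|\rho)+2KC_W-\tau(J).
\end{align}
The choice $J=\emptyset$ gives $C_W\geq r$. Now let every user read submodel $M$, apply \eqref{idle}, and average over all $J$ of size $m$. This gives
\begin{align}\label{tauup}
\tau_m\leq2K(C_W-r)+m(C_R-r').
\end{align}

\emph{Step 3: A lower bound on $\tau_m$.} Let $|J|=j\leq m-1$. Take distinct users $u_1,\dotsc,u_k$ outside $J$, which is possible because $j+k\leq K$. Let $\sigma(u_i)=i$ for $i\in[k]$, and let all other users read submodel $M$. Since $\Xi_i$ is a function of $(Y_{u_i},\rho)$,
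\begin{align}
\tau(J\cup\{u_i\})-\tau(J)&=\sum_nH(Y_{u_i,n}|Y_{J,n},S_n)\nonumber\\
&\geq H_\sigma(Y_{u_i}|Y_J,\rho)\nonumber\\
&\geq H_\sigma(\Xi_i|Y_J,\rho).
\end{align}
The same $\sigma$ is used for all $i$. Summing over $i$ and using \eqref{idle},
\begin{align}
\sum_{i=1}^k\big(\tau(J\cup\{u_i\})-\tau(J)\big)
&\geq H_\sigma(\Xi_{1:k}|Y_J,\rho)\nonumber\\
&\geq kr'-H_\sigma(Y_J|\rho)\nonumber\\
&\geq kr'-\sum_{u\in J}(D_u-r').
\end{align}
The first and last expressions do not involve $\sigma$. Averaging over all choices of $J$ and $u_1,\dotsc,u_k$ gives $\tau_{j+1}-\tau_j\geq r'-\frac jk(C_R-r')$. Summing over $j=0,\dotsc,m-1$,
\begin{align}\label{taulow}
\tau_m\geq mr'-\frac{m(m-1)}{2k}(C_R-r').
\end{align}
Combining \eqref{tauup} with \eqref{taulow} and dividing by $m$ proves \eqref{main}.
\end{IEEEproof}

To complete the proof of Theorem~\ref{opt}, take
\begin{align}
k=\Big\lceil\frac{Ks^2}{4}\Big\rceil,\qquad m=\Big\lceil\frac{3Ks}{4}\Big\rceil.
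\end{align}
The value of $k$ is admissible because
\begin{align}
\frac{Ks^2}{4}\leq\frac M4\leq M-1,\qquad
\frac{Ks^2}{4}\leq\frac{Kr}{4r'}\leq\frac{K}{2g}\leq\Big\lfloor\frac Kg\Big\rfloor.
\end{align}
The value of $m$ is admissible because $K-k+1$ is an integer larger than $3K/4$. The coefficients in \eqref{main} satisfy
\begin{align}
\frac{2K}{m}\leq\frac{8}{3s},\qquad
1+\frac{m-1}{2k}\leq1+\frac{3}{2s}\leq\frac{8}{3s}.
\end{align}
Since $C_W-r$ and $C_R-r'$ are non-negative, $C_T-r-r'\geq\frac38r's$. This is the second bound in \eqref{lower}. The first bound implies $C_T-r-r'\geq r'/N$. Combining the two with weights $\frac8{11}$ and $\frac3{11}$ gives $C_T-r-r'\geq\frac{3}{11}\Gamma\geq\frac14\Gamma$, which is the lower bound in \eqref{tight}.

\begin{remark}
In \cite{VU,VUjournal}, the uploads of a user depend only on the key and on its own index, support, update and randomness. No such protocol approaches $r+r'$ when $r/r'$ is fixed, however large $K$ and $N$ are. To see this, run the proof of Lemma~\ref{trade} on any set of $g$ users, and give all other users a fixed index and zero updates. The uploads of the other users are functions of $\omega$ and can be included in $S_n$. This yields \eqref{main} with $K$ replaced by $g$ and with the average costs of the chosen users. Averaging over all sets of $g$ users restores $C_R$ and $C_W$. Since $M/g\geq r/r'$, the calculation above gives $C_T\geq r+r'+\frac38\sqrt{rr'}$. Thus, to reach the leading constant $1$, users must return downloaded information to the databases, as they do in the refresh.
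\end{remark}

\end{document}
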